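# Maintaining the optimal split of a giant tour under neighbourhood moves: Exact algorithms and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast the optimal split of a circular giant tour into exactly $m$ capacitated routes can be updated when the tour is changed by a swap, a relocation or a 2-opt move. Let $n$ be the number of customers and let $h$ bound the number of customers that fit in one vehicle. Travel costs are symmetric, polynomially bounded integers. Up to logarithmic factors, a trial move can be evaluated exactly in time $h$. A move can be performed, and the optimal cost for any requested fleet size returned, in time $\sqrt{nh}$. If the fleet size is fixed, a randomised algorithm reduces this to amortised time $\min\{h^2,\sqrt{nh}\}$. Under the Orthogonal Vectors hypothesis, none of the three bounds can be improved by a polynomial factor when $h=\lceil n^\alpha\rceil$ and $0<\alpha\le1$. This holds even for swaps alone and metric costs.

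*Keywords:* Routing problems; Route-first cluster-second; Lagrangian relaxation; Neighbourhood search; Dynamic algorithms; Fine-grained complexity

## 1. Introduction

Route-first cluster-second methods represent a solution of the capacitated vehicle routing problem (CVRP) by a giant tour, which a split procedure cuts optimally into routes. The principle is due to Beasley [2] and has been widely used in metaheuristics since the work of Prins [3]. A review can be found in Prins et al. [4].

Bouzid et al. [1] considered a circular giant tour and a prescribed number $m$ of vehicles. They proposed a Lagrangian heuristic for this split problem and embedded it into a variable neighbourhood search (VNS), whose shaking step swaps a few customers. Each perturbed tour is then split from the beginning. This raises a basic question about any integration of splitting and local search: how much work does a small change of the giant tour really require?

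For a tour that starts at the depot, Vidal [5] computes the split in time $O(n)$ for an unlimited fleet and $O(nm)$ for a limited one. He also points to the Lagrangian methods for Monge graphs of Aggarwal et al. [6], whose running time was recently improved to $O(n\log n)$ by Chi and Lian [7]. These algorithms read the whole tour at every call. Shortest paths precomputed on subsequences, as used by Vidal et al. [8], allow a trial move to be evaluated in time $O(h^2)$ when the fleet is unlimited and a route has at most $h$ customers. A fixed fleet is harder to handle, because a vehicle released at one place may be best used far away. To the best of our knowledge, no sublinear update time was known in that case.

In this study, we settle the question for three ways of using the split. The notation $\tilde O$ hides factors polylogarithmic in $n$.

| Problem | Task | Time per operation |
|---|---|---|
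| P1 | Evaluate, for any $m$, a tour that is $k$ moves away from a stored tour | $\tilde O(kh)$ |
| P2 | Perform moves and report the optimal cost for a fixed $m$ | $\tilde O(\min\{h^2,\sqrt{nh}\})$ |
| P3 | Perform moves and report the optimal cost for any requested $m$ | $\tilde O(\sqrt{nh})$ |

The bounds assume symmetric, polynomially bounded integer costs. The $h^2$ bound is randomised and amortised, and the others are deterministic and worst-case (Theorems 1 and 2). Under the Orthogonal Vectors hypothesis, the dependence on $n$ and $h$ cannot be improved by a polynomial factor in any row when $h$ is a fixed positive power of $n$ (Theorem 3).

The closest results we know concern dynamic string alignment [9] and dynamic time warping [10], which also combine a block decomposition with Monge matrix searching. They have no counterpart of the fleet constraint. We borrow the splicing of shared trees from Schmidt [12] and the treatment of cyclic shifts from Maes [13]. Forcing the shape of a shortest path by large weights follows Abboud and Dahlgaard [11]. The new ingredients are a periodic Monge matrix that covers all fleet sizes at once, an amortised analysis of the moving Lagrangian multiplier, and a reduction in which the number of vehicles selects the data to be examined.

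Section 2 gives the matrix formulation and Section 3 derives an exact Lagrangian split from it. Section 4 integrates this split into a neighbourhood search. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. A matrix formulation for the splitting of a giant tour

### 2.1. Definitions

Let $T=(T_1,\dots,T_n)$ be a circular giant tour, indexed periodically by $\mathbb Z$. The depot is $0$, the capacity is $Q$, and every demand lies in $[0,Q]$. We are given a bound $h\le n$ on the size of any set of customers whose total demand is at most $Q$. The costs $c(u,v)$ are symmetric integers of absolute value $n^{O(1)}$. Reading a cost and performing an arithmetic operation take constant time.

*Position* $x$ lies between $T_x$ and $T_{x+1}$. Cutting there costs
$$\delta_x=c(T_x,0)+c(0,T_{x+1})-c(T_x,T_{x+1}).$$
Let $C=n^{O(1)}$ bound all possible $|\delta_x|$. Let $r(x)$ be the largest $y\le x+h$ such that $T_{x+1},\dots,T_y$ fit in one vehicle. The function $r$ is non-decreasing and $r(x)>x$.

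A *chain* is a sequence of positions, called *cuts*, with $X_i<X_{i+1}\le r(X_i)$. Chains are indexed by $\mathbb Z$ unless their ends are specified. Inserting a position into a chain gives a chain. Since $r$ is monotone, the termwise minimum and maximum of two chains are also chains.

A *split into $m$ routes* is a chain with $X_{i+m}=X_i+n$. Its cost is the sum of $\delta$ over one period. Let $z(m)$ be the least such cost, or $+\infty$ if there is none. It is finite exactly on an interval $[m_{\min},n]$. The best routing costs $z(m)$ plus the length of $T$, which is easily maintained.

A *move* deletes a bounded number of edges of $T$ and reconnects the resulting strings in any order and orientation. Swaps, relocations, 2-opt moves and cross-exchanges are all moves.

A matrix $F$ with entries in $\mathbb R\cup\{+\infty\}$ is *Monge* if
$$F(a,b)+F(a',b')\le F(a,b')+F(a',b)\qquad(a\le a',\ b\le b').$$
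The product $(F\otimes G)(a,c)=\min_b\{F(a,b)+G(b,c)\}$ of two Monge matrices is Monge. The SMAWK algorithm [14] finds all column minima of a $p\times q$ Monge matrix with finite entries by reading $O(p+q)$ entries.

### 2.2. Formulation of the split problem

We describe how a chain passes a position $\beta$ by a single integer. A *state* is an integer $a=\ell h+\theta$ with $0\le\theta<h$. Put
$$u_\beta(\theta)=\max\bigl\{\beta-\theta,\ \min\{x:r(x)>\beta\}\bigr\}.$$
A chain $X$ *agrees with $a$ at $\beta$* if
$$u_\beta(\theta)\le X_\ell\le\beta<X_{\ell+1}\le r(u_\beta(\theta)).\tag{1}$$
Thus $\ell$ counts vehicles, and $\theta$ divides the capacity of the current vehicle between the two sides of $\beta$. Every chain agrees with some state: take the last cut $X_\ell\le\beta$ and $\theta=\beta-X_\ell$.

We will use the following rule.

**(R)** If $X$ agrees with $a$ and $X'$ agrees with $a'\ge a$ at $\beta$, then $\max(X,X')$ agrees with $a$ and $\min(X,X')$ agrees with $a'$.

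To see this, write $a'=\ell'h+\theta'$. If $\ell=\ell'$, the rule follows from the monotonicity of $u_\beta$ and $r$. If $\ell<\ell'$, it follows from $X'_{\ell+1}\le\beta<X_{\ell+1}$ and $X'_{\ell'}\le\beta<X_{\ell'}$.

A *segment* is an interval $I=(\beta,\beta']$ of at least $h$ and at most $n$ positions. Every chain has a cut in every segment. Let $F_I(a,b)$ be the least cost of the cuts in $I$ of a chain that agrees with $a$ at $\beta$ and with $b$ at $\beta'$. The number of these cuts is $\lfloor b/h\rfloor-\lfloor a/h\rfloor$, which we call the *count* of the entry. The matrix $F_I$ depends only on the part of the tour within distance $2h$ of $I$.

Proposition 1 collects its properties.

**Proposition 1.**

(i) *$F_I$ is Monge and periodic, meaning that $F_I(a+h,b+h)=F_I(a,b)$.*

(ii) *If $I$ is the union of consecutive segments $J$ and $J'$, then $F_I=F_J\otimes F_{J'}$. If $|I|=n$, then $z(m)=\min_{0\le a<h}F_I(a,a+mh)$.*

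(iii) *The finite entries of each row form a non-empty interval, which ends at the last entry of count $|I|$.*

**Proof.** (i) Periodicity follows by renumbering the cuts. Take chains attaining $F_I(a,b')$ and $F_I(a',b)$. By (R), their maximum is admissible for $(a,b)$ and their minimum for $(a',b')$. The multiset of cuts is unchanged, and so is the total cost.

(ii) Every chain agrees with some state at the common end of $J$ and $J'$. Conversely, if $X$ and $X'$ agree there with the same state, then $X'_{\ell+1}\le r(X_\ell)$ by (1). Hence the left part of $X$ can be joined to the right part of $X'$. The same argument joins periodic copies of one chain.

(iii) The chain of all positions is admissible for every entry of count $|I|$. Let $F_I(a,b)$ be finite, and let $b$ not be the last entry of count $|I|$. We may assume that $\beta'+1$ is a cut. If $b+1$ has the same count as $b$, the same chain agrees with $b+1$. Otherwise we insert $\beta'$, or another position of $I$ if $\beta'$ is already a cut. The new chain agrees with $b+1$. □

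For every periodic Monge matrix,
$$F(a,b+h)+F(a,b-h)=F(a,b+h)+F(a+h,b)\ge2F(a,b).\tag{2}$$
Hence $F_I(a,b+kh)$ is convex in $k$.

To remove infinite entries, put $H=2nC+1$ and define the *completion*
$$\tilde F(a,b)=\min_{b'}\{F(a,b')+H(b-b')^2\}.$$
It is periodic and Monge, being a product of such matrices. The minimum is attained at the finite entry of row $a$ nearest to $b$. Finite entries are therefore unchanged, and every other entry carries a penalty of at least $H$.

#### 2.2.1. An illustrative example

In the instance of [1, Fig. 2], the demands along the tour are $1,2,3,2,3,1,1,2$, with $Q=5$ and $h=4$. At $\beta=8$, the values $\theta=0,1,2,3$ give $u_8(\theta)=8,7,6,5$ and $r(u_8(\theta))=10,10,9,9$. The optimal split $\{1,3,5\}$ has the consecutive cuts $5$ and $9$, so it agrees only with $\theta=3$.

## 3. Exact Lagrangian split of a giant tour

### 3.1. Overview

The method has two components. The first builds, in near-linear time, an oracle for all entries of $F_I$. The second combines the oracles of $p$ segments in time $\tilde O(ph)$, whatever their lengths. The heuristic of [1] relaxes the capacity constraints. We keep them and relax the fleet constraint, which by (2) leaves no duality gap.

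### 3.2. The segment oracle

**Lemma 1.** *After $\tilde O(|I|)$ preprocessing, any entry of $F_I$ or $\tilde F_I$ can be computed in time $\tilde O(1)$.*

**Proof.** Let $I=(\beta,\beta']$. For $x\in I$ and $-|I|h\le a<0$, let $A_x[a]$ be the least cost of the cuts in $(\beta,x]$ of a chain that agrees with $a$ at $\beta$ and has $X_0=x$. For an interval $J\subseteq I$, let $A_J=\min_{x\in J}A_x$. Then
$$F_I(a,\ell h+\theta)=A_{[u_{\beta'}(\theta),\,\beta']}[a-\ell h],$$
where indices out of range give $+\infty$. With $J(x)=\{y:\beta<y<x\le r(y)\}$, we have
$$A_x[a]=\delta_x+A_{J(x)}[a+h]\qquad(a<-h).\tag{3}$$
Each remaining entry $A_x[-h+\theta]$ equals $\delta_x$ if $x\le r(u_\beta(\theta))$, and $+\infty$ otherwise. These entries form at most two constant runs.

We claim that, if $J$ lies entirely before $J'$, then $\min(A_J,A_{J'})$ is a prefix of $A_{J'}$ followed by a suffix of $A_J$.

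For $a=-kh+\theta$, the $k$-th cut after $\beta$ can be any position from $\beta+k$ to the iterate $r^k(u_\beta(\theta))$. This last position is non-increasing in $a$, because $r(u_\beta(h-1))>\beta=u_\beta(0)$. Now $A_J[a]$ is finite exactly when $\beta+k\le\max J$ and $r^k(u_\beta(\theta))\ge\min J$. So the finite entries of $A_J$ form an interval $[s_J,e_J]$, and $e_{J'}\le e_J$. Rule (R) also gives
$$A_{J'}[a]+A_J[a']\le A_J[a]+A_{J'}[a']\qquad(a<a').\tag{4}$$

Consider the condition "$a\ge s_J$ and $A_J[a]\le A_{J'}[a]$". Suppose that it holds at $a$, and let $a'>a$. If $A_{J'}[a']$ is infinite, the condition holds at $a'$. Otherwise $a'\le e_{J'}\le e_J$, so $A_J[a]$ is finite and (4) shows that the condition holds at $a'$. Where the condition fails, $A_{J'}\le A_J$. This proves the claim, and the splice point can be found by binary search.

Store each array as a balanced tree with additive labels, sharing subtrees by path copying [15]. Access, splitting, concatenation, addition of a constant and creation of a constant run each take time $O(\log n)$ and preserve the operands. Process $x$ from left to right by (3), and form $A_J$ for each dyadic interval $J$ as soon as both its halves are known. Any other interval needs $O(\log n)$ splices. The total time is $\tilde O(|I|)$.

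Finally, by Proposition 1(iii), a binary search locates the finite entries of a row. This gives $\tilde F_I$. □

### 3.3. Lagrangian relaxation of the fleet constraint

Let consecutive segments $I_1,\dots,I_p$ partition the tour, and let $\tilde F_1,\dots,\tilde F_p$ be their completed matrices. A *path* is a sequence of states $(a_0,\dots,a_p)$, with weight $\sum_j\tilde F_j(a_{j-1},a_j)$. By Proposition 1 and the choice of $H$, the least weight of a path with $a_p=a_0+mh$ equals $z(m)$ if $z(m)$ is finite. Otherwise it exceeds $nC$.

**Algorithm 1.** Exact Lagrangian split.

*Input:* oracles for $\tilde F_1,\dots,\tilde F_p$; integer $m$. *Output:* $z(m)$.

1. For a multiplier $\lambda$, minimise the weight minus $\lambda k$ over all $k$ and all paths from $0$ to $kh$.
2. By binary search on $\lambda$, deduce a lightest path from $0$ to $mh$.
3. By bisection on $\theta$, find a lightest path from $\theta$ to $\theta+mh$ for every $0\le\theta<h$.
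4. Return the least weight found, or $+\infty$ if it exceeds $nC$.

**Lemma 2.** *Algorithm 1 computes $z(m)$ in time $\tilde O(ph)$.*

**Proof.** *Line 1.* Let $D_j(a,b)=\tilde F_j(a,b+h)-\tilde F_j(a,b)$ be the marginal cost of a vehicle. By the Monge property it is non-increasing in $a$. It also equals $\tilde F_j(a-h,b)-\tilde F_j(a,b)$, so it is non-decreasing in $b$. Hence, for $0\le\theta,\theta'<h$,
$$D_j(0,(k-1)h)\le D_j(\theta,kh+\theta')\le D_j(0,(k+1)h).$$
Find by binary search the least $\kappa_j$ with $D_j(0,\kappa_jh)\ge\lambda$. The quadratic penalty makes $\kappa_j$ polynomially bounded when $\lambda$ is.

Once the residues of the states modulo $h$ are fixed, the counts of the segments can be chosen independently. By the displayed inequalities, a best count for $I_j$ lies in $\{\kappa_j-1,\kappa_j,\kappa_j+1\}$. Dynamic programming over the residues therefore needs three SMAWK calls of size $h\times h$ per segment.

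*Line 2.* The least weight $\psi(k)$ of a path from $0$ to $kh$ is convex by (2). Its slopes are integers, and they are polynomially bounded near $m$. Binary search finds an integer $\lambda$ such that the paths $P^-$ and $P^+$ obtained for $\lambda-\frac12$ and $\lambda+\frac12$ have total counts $k^-\le m\le k^+$. Both are optimal for $\lambda$.

Shift $P^-$ by $(m-k^-)h$ and take its termwise minimum and maximum with $P^+$. By the Monge property the total weight does not increase, and the total count is unchanged. Both new paths are thus optimal for $\lambda$, up to a shift. The minimum runs from $0$ to $mh$.

*Line 3.* The path just found solves the case $\theta=0$, and its shift by $h$ solves $\theta=h$. Suppose that $P_1\le P_2$ are optimal for $\theta_1<\theta_2$, and that $P$ is optimal for a value $\theta$ between them. The Monge property shows that $\max(P,P_1)$, and then $\min(\max(P,P_1),P_2)$, are optimal for $\theta$. So the search can be confined between $P_1$ and $P_2$, where SMAWK reads $O(p+\sum_j(P_{2,j}-P_{1,j}))$ entries. Each of the $O(\log n)$ levels of the bisection reads $O(ph)$ entries. □

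## 4. Integration into a neighbourhood search

### 4.1. Trial moves and a variable fleet

The tour itself is kept in a balanced tree with reversal flags. Every oracle is built for both orientations of its segment.

**Theorem 1.** *After deterministic preprocessing in time $\tilde O(n)$:*

(i) *for any $m$, the value $z(m)$ of a tour given by $k\ge1$ moves from $T$ can be computed in time $\tilde O(kh)$;*

(ii) *moves can be performed, and $z(m)$ returned for any requested $m$, in worst-case time $\tilde O(\sqrt{nh})$ per operation.*

**Proof.** (i) Partition $T$ into segments with lengths in $[h,2h)$. Build a balanced tree over them, with an oracle at every node. The new tour consists of $O(k)$ strings of $T$. In each string, the leaves at distance more than $2h$ from both ends are covered by $O(\log n)$ nodes, whose matrices are unchanged. The other positions form $O(k)$ segments of total length $O(kh)$. Build their oracles and apply Lemma 2.

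(ii) Let $\rho=\lceil\sqrt{nh}\rceil$, and maintain a partition into segments with lengths in $[\rho,2\rho)$. A move affects $O(1)$ segments. Repartition the affected stretches, absorbing a neighbouring segment when a stretch is too short, and rebuild their oracles in time $\tilde O(\rho)$. A query takes time $\tilde O(hn/\rho)$ by Lemma 2. □

### 4.2. Local vehicle counts

For a fixed fleet, we will store in each segment only the counts that suit the current multiplier. We first show that the multiplier determines these counts up to a constant.

For an interval $I=[s,t]$ of at most $n$ positions, let $z_I(k)$ be the least cost of a chain from $s$ to $t$ with $k$ cuts, including $s$ and $t$. The tour is *generic* if every finite $z_I(k)$ is attained by only one chain.

**Proposition 2.** *The functions $z$ and $z_I$ are convex. In a generic tour, every $z_I$ is strictly convex on its domain.*

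**Proof.** The domains are intervals, because cuts can be inserted. Take optimal chains with $k-1$ and $k+1$ cuts, and merge them with multiplicities into $w_1\le w_2\le\cdots$. Then $w_i<w_{i+2}$. One of the two chains has no cut strictly between $w_i$ and $w_{i+2}$, so $w_{i+2}\le r(w_i)$. The odd and even terms therefore form two admissible chains with $k$ cuts, which proves convexity. These two chains differ, since the original ones do. In a generic tour they cannot both attain $z_I(k)$. □

The *reduced cost* of a set of cuts is its cost minus $\lambda$ times its size. Let $N_I(\lambda)$ be the least minimiser of $z_I(k)-\lambda k$. It is non-decreasing in $\lambda$ and is unchanged by reversing $I$.

A *replacement* for a chain $X$ on $I$ is a chain that equals $X$ outside $I$, whose first cut in $I$ is no later, and whose last cut in $I$ is no earlier. The last two conditions are void if $X$ has no cut in $I$. We call $X$ *$\lambda$-optimal on $I$* if no replacement has a smaller reduced cost in $I$. This property passes to subintervals. A *$\lambda$-optimal split* is a split of least reduced cost over all fleet sizes. It is $\lambda$-optimal on every $I$, since a replacement can be repeated periodically.

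**Lemma 3.** *In a generic tour, if $X$ is $\lambda$-optimal on $I$, then $\bigl||X\cap I|-N_I(\lambda)\bigr|\le3$.*

**Proof.** Let $Y$ attain $z_I(N_I(\lambda))$. Suppose that one of $X$ and $Y$, called $U$, has at least four more cuts in $I=[s,t]$ than the other, called $V$. Let $u_1<\dots<u_k$ be the cuts of $U$ in $I$, and put $e_i=i-|V\cap[s,u_i]|$. Then $e_1\le1$, $e_k\ge4$ and $e_{i+1}\le e_i+1$. Hence there are $i<j$ with $(e_i,e_{i+1})=(1,2)$ and $(e_j,e_{j+1})=(3,4)$.

The chain $V$ has no cut in $(u_i,u_{i+1}]$ or in $(u_j,u_{j+1}]$, so each of these two routes of $U$ lies inside a route of $V$. Exchange the cuts of $U$ and $V$ in $(u_i,u_j]$. Every new route lies inside a route of $V$, so we obtain two chains, and $V$ has gained two cuts from $U$.

The first and last cuts of $U$ in $I$ are unchanged, and those of $V$ can only move outwards. Thus $X$ has undergone a replacement, and the new $Y$ still runs from $s$ to $t$. The total reduced cost is unchanged and neither part can decrease. So $N_I(\lambda)+2$ or $N_I(\lambda)-2$ also minimises $z_I(k)-\lambda k$, which contradicts strict convexity. □

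Proposition 3 states the two consequences that we need.

**Proposition 3.** *For generic tours and every $\lambda$, the following hold.*

(i) *Let $I$ be the union of consecutive segments $J$ and $J'$. Then $|N_I(\lambda)-N_J(\lambda)-N_{J'}(\lambda)|\le9$. If $X$ attains a finite entry of $F_I$ of count $k$, then*
$$\bigl||X\cap J|-N_J(\lambda)\bigr|\le|k-N_I(\lambda)|+12,$$
*and likewise for $J'$.*

(ii) *A move changes the number of routes of a $\lambda$-optimal split, and also $m_{\min}$, by $O(1)$.*

**Proof.** (i) The first claim follows by applying Lemma 3 to a $\lambda$-optimal split on $I$, $J$ and $J'$.

Replacements preserve the residues of both boundary states. By (2), the chain $X$ is therefore $\mu$-optimal on $I$ for some $\mu$. Suppose that $\mu\ge\lambda$, the other case being symmetric. By Lemma 3, both $|X\cap J|-N_J(\lambda)$ and $|X\cap J'|-N_{J'}(\lambda)$ are at least $-3$. Their sum is at most $k-N_I(\lambda)+9$, and the bound follows.

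(ii) Apart from $O(1)$ positions, the two tours consist of the same $O(1)$ intervals, possibly reversed. Apply Lemma 3 to each interval in both tours. Letting $\lambda\to-\infty$ gives the claim for $m_{\min}$. □

### 4.3. The algorithm for a fixed fleet

**Perturbation.** When a position is created, replace its cost by $(nR+1)\delta_x+\xi_x$, where $\xi_x$ is drawn independently and uniformly from $\{1,\dots,R\}$. The original optimum is recovered by dividing by $nR+1$ and rounding down. The isolation lemma [16] states that, under such weights, the minimum over any non-empty family of subsets of $n$ elements is unique with probability at least $1-n/R$. For a sufficiently large polynomial $R$, all the tours of a fixed sequence of polynomial length are therefore generic with probability at least $1-1/n$. We assume this event and enlarge $C$ accordingly.

**Multiplier.** Let $m^*=\max\{m,m_{\min}\}$. We maintain
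$$\lambda=z(m^*+1)-z(m^*),\tag{5}$$
with $\lambda=2nC$ if $m^*=n$. By Proposition 2, some $\lambda$-optimal split has $m^*$ routes.

**Tree.** We keep an AVL tree whose leaves are segments with lengths in $[h,2h)$. Let $\eta_{\max}=O(\log n)$ bound its height. A node of height $\eta$ has *width* $w=w_0(\eta_{\max}-\eta+1)$, where $w_0$ is a sufficiently large constant.

Let $\hat N_I(\lambda)$ be the least minimiser of $F_I(0,kh)-\lambda k$, for one fixed orientation of $I$. By Lemma 3 it is within $3$ of $N_I(\lambda)$. *Building* node $I$ means storing:

- its *centre* $k_I=\hat N_I(\lambda)$;
- for both orientations, the exact entries $F_I(a,b)$ with $0\le a<h$ whose count is within $w$ of $k_I$;
- the interval of multipliers $\mu$ for which $|\hat N_I(\mu)-k_I|\le20$, which can be read from those entries by convexity.

The node is *fresh* while the current multiplier lies in this interval. Its stored entries remain exact even when it is not fresh.

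**Algorithm 2.** Update for a fixed fleet.

*Input:* a move; a tree whose nodes are all fresh. *Output:* the new value $z(m)$.

1. Apply the move by splitting and joining trees, replacing the $O(1)$ leaves near the deleted edges.
2. Build the $O(\log n)$ new nodes from the bottom up, using the old multiplier.
3. Read $m^*$, $z(m^*)$ and $z(m^*+1)$ at the root, and update $\lambda$ by (5).
4. Rebuild from the bottom up every node that is no longer fresh.
5. Return $z(m^*)$ if $m^*=m$, and $+\infty$ otherwise.

**Theorem 2.** *For any fixed sequence of polynomially many moves, with probability at least $1-1/n$, all answers of Algorithm 2 are correct and the first $t$ moves take time $\tilde O(nh+th^2)$, including preprocessing.*

**Proof.** *Building one node.* A leaf takes time $\tilde O(h^2)$ by Lemma 1. Let $I$ have width $w$ and fresh children $J$ and $J'$. By Proposition 3(i), $\hat N_I(\lambda)$ is within $O(1)$ of $k_J+k_{J'}$. It is therefore enough to compute the entries whose count is within $w+O(1)$ of that sum.

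By the same proposition, such an entry is attained with counts within $w+O(1)$ of $k_J$ and $k_{J'}$. These constants are absolute and the children have width at least $w+w_0$. Hence the product of the two stored tables gives the exact values.

Treat unstored entries as $+\infty$. This preserves the Monge property: in the Monge inequality, the counts of $(a,b)$ and $(a',b')$ lie between those of $(a',b)$ and $(a,b')$. Complete the second table as in Section 2.2, dropping any empty row. For each of the $h$ values of $a$, one SMAWK call of size $O(h\log n)$, over the states $b$ with a finite stored $F_J(a,b)$, gives a row of the product. Values above $nC$ represent $+\infty$. The node is thus built in time $\tilde O(h^2)$.

*Correctness.* By Proposition 3(ii) and Lemma 3, the new $m^*$ is within $O(1)$ of the centre of the root after line 2. Proposition 1(ii) then provides everything needed in line 3. For line 4, each node also stores the intersection of the multiplier intervals in its subtree. Each node to be rebuilt is then found in time $O(\log n)$.

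*Number of rebuildings.* Consider the first $t\le n$ moves, and let $\lambda_s$ be the multiplier after move $s$. The first rebuilding of a node created in line 2 is charged to its creation. Any other rebuilding, at a time $s_2$, concerns a node $I$ that has been unchanged since it was built with $\lambda_{s_1}$ at a time $s_1<s_2$. Then
$$|N_I(\lambda_{s_2})-N_I(\lambda_{s_1})|\ge21-6=15.$$
Let $\tau$ be the power of two with $\tau\le s_2-s_1<2\tau$. Charge the rebuilding to $(\tau,s)$, where $s$ is a multiple of $\tau$ in $[s_1,s_2)$. The rebuildings charged to one pair concern distinct nodes of the tree at time $s$.

Fix $(\tau,s)$. Let $\lambda^-$ and $\lambda^+$ be the least and greatest multipliers used within $2\tau$ moves of $s$. Let $X^-$ and $X^+$ be optimal splits for these multipliers on the tour at time $s$. By Proposition 3(ii), both have $m^*+O(\tau)$ routes, where $m^*$ is taken at time $s$.

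Suppose that $p$ of the charged nodes have the same height. They are disjoint, and at most $p+1$ other intervals cover the rest of the tour. By Lemma 3, $X^+$ has at least $9$ more cuts than $X^-$ in each charged node, and at most $6$ fewer in each other interval. Hence
$$9p-6(p+1)\le O(\tau),$$
so $p=O(\tau)$. Summing over the heights, over $\tau\le t$ and over $s$ gives $O(t\log^2n)$ rebuildings.

Theorem 1 provides the initial multiplier, and the initial tree takes time $\tilde O(nh)$. Rebuilding everything after every $n$ moves completes the proof. □

Using Theorem 2 when $h\le n^{1/3}$, and Theorem 1 otherwise, gives the bound stated for P2.

## 5. Lower bounds

The *Orthogonal Vectors hypothesis* concerns the following problem: given two sets of $\nu$ vectors in $\{0,1\}^d$, decide whether a vector of the first set is orthogonal to one of the second. It asserts that no bounded-error algorithm solves this in time $\nu^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. It follows from the randomised Strong Exponential Time Hypothesis [17].

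### 5.1. Simulating a cylinder by a giant tour

Consider $B\ge3$ lanes and a sequence of $\Lambda$ *stages*. Each stage has an integer cost function $g$ of period $B$. A *trajectory* starts at some $v\in\{0,\dots,B-1\}$ and passes through the stages in order.

- At a *step*, it either keeps $v$ at no cost, or pays $g(v)$ and increases $v$ by one.
- At a *toll*, it keeps $v$. It pays $g(v)$ if the toll is switched on, and nothing otherwise.

Its *winding number* is the final value of $\lfloor v/B\rfloor$.

**Lemma 4.** *For polynomially bounded stage costs, there is a metric instance with $O(B\Lambda)$ customers, at most $3B+1$ of which fit in a vehicle, with the following properties.*

(i) *Any toll can be switched by one swap.*

(ii) *For every attainable winding number $\omega$, the least cost of a trajectory with that winding number equals $z(4\Lambda+3-\omega)$, up to a known additive term.*

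*There is also such an instance in which the fleet size is fixed and one swap changes the selected $\omega$ by one.*

**Proof.** We describe positions by their cumulated demands, called *points*. The demands are the differences of consecutive points. Put $Q=6B+2$.

For $0\le w\le4\Lambda$, window $w$ contains the *lane points* $6(Bw+v)$, where $0\le v<B$. Add the first point $-3$ and the last point $E=24B\Lambda+Q$. One customer of demand $Q$ closes the tour and forces cuts at both of these points. Stage $s$ owns the windows $4s-3,\dots,4s$. Points have weight zero, except as follows.

*Step.* In the first window of the stage, add a point of weight $g(v)$ two units after the point of lane $v$. In the second window, add a point four units after each lane point.

*Toll.* Replace the lane points of the second window $w$ of the stage by $2B$ points $t_0,\dots,t_{2B-1}$, where $t_{2v}$ has weight $g(v)$. Put $t_i=6Bw+3i$ when the toll is on, and $t_i=6Bw+3i-3$ when it is off. Lane $v$ is then occupied by $t_{2v}$ or $t_{2v+1}$ respectively. The customers just before $t_0$ and just after $t_{2B-1}$ have demands $3$ and $6$ in some order, and swapping them switches the toll.

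Call the multiples of $3$ in $[6B,E]$ *barriers*, and let $\Phi(x)$ count those not exceeding $x$. Set
$$\delta(x)=\text{weight}(x)+K\bigl(\Phi(x+Q)-\Phi(x)\bigr),$$
where $K$ exceeds twice the total absolute weight. For each $t_i$ the bracket equals $2B$ in both states, so its cost is unaffected by switching. For cuts $x_0=-3<\dots<x_k=E$, the brackets sum to
$$\Phi(E)+\sum_{i<k}\bigl(\Phi(x_i+Q)-\Phi(x_{i+1})\bigr).$$
Call a route from $x$ to $x'$ *clean* if $(x',x+Q]$ contains no barrier. An optimal split uses only clean routes whenever this is possible.

A clean first route ends at any lane point of window $0$. From a lane point $x$ before the last window, a clean route ends at $x+6B$, or at $x+6B+2$ if that point exists. In the latter case the next two cuts are forced to be $x+12B+4$ and $x+18B+6$. From the last window, a clean route ends at $E$.

Clean splits therefore correspond to trajectories, and their weights are the trajectory costs. A clean split has one cut per window, except that it skips a window each time it passes from lane $B-1$ to lane $0$. Including the closing customer, it has $4\Lambda+3-\omega$ routes.

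For a fixed fleet, append $\Lambda$ units. Each consists of three customers $f_1,f_2,f_3$ of demand $2$, followed by one customer of demand $Q$. A cut between $f_1$ and $f_2$ costs $-K'$, and a cut between $f_3$ and either of them costs $K'$. The forced cuts of the unit cost nothing. Here $K'$ exceeds twice the sum of all other absolute cut costs. The order $f_1f_2f_3$ then takes one more vehicle than $f_1f_3f_2$. With $m=6\Lambda+3$ and exactly $\omega$ units in the former order, $4\Lambda+3-\omega$ vehicles remain for the main part.

In all configurations, the cost of a cut depends only on the unordered pair of adjacent customers. Give unused pairs cost zero, and add a constant so that all costs $\delta(f,f')$ lie in $[0,\Gamma]$. Put $c(0,f)=\Gamma$ and $c(f,f')=2\Gamma-\delta(f,f')$. These distances lie in $[\Gamma,2\Gamma]$, so they are metric, and they induce the required cut costs. □

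Proposition 4 shows that stages can realise any banded periodic Monge cost.

**Proposition 4.** *Let $W$ be a Monge matrix on $\mathbb Z^2$ with finite integer entries and $W(v+B,v'+B)=W(v,v')$. There is a block of one permanent toll and $S$ steps whose least cost from $v$ to $v'$ is $W(v,v')$ whenever $0\le v'-v\le S$.*

**Proof.** The toll charges $W(v,v)$. For $0\le j<S$, step $j$ charges
$$g_j(v)=W(v-j,v+1)-W(v-j,v).$$
This is non-decreasing in $j$ by the Monge property, so it is best to make all increases as early as possible. The costs $g_j(v+j)$ then telescope to $W(v,v')-W(v,v)$. □

### 5.2. Encoding the vectors

**Lemma 5.** *Any $bM^2$ vectors in $\{0,1\}^d$ can be stored in a tour with $O(bM^2d)$ customers, at most $9b+1$ of which fit in a vehicle, with the following property. Given $y\in\{0,1\}^d$, one can decide whether a stored vector is orthogonal to $y$ using $O(Md)$ swaps and queries. If $M\le b$, this can be done with a fixed fleet size.*

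**Proof.** Index the vectors as $\mathbf a(\gamma,i,\sigma)$, with a group $1\le\gamma\le M$, a start $0\le i<b$ and a slope $1\le\sigma\le M$. Put $B=3b$, and write $v=3p+e$ with $e\in\{0,1,2\}$. Square brackets denote indicators.

We use $P=Md$ blocks of Proposition 4, each with $S=3M+2$ steps. Block $s=(\gamma-1)d+j$ treats coordinate $j$ of group $\gamma$. With $\sigma'=p'-p$ and $K_1=M+4$, its matrix is
$$W_s(v,v')=K_1\bigl(3\sigma'^2+\sigma'(e'-e)\bigr)+\alpha_s(p,\sigma')[e'=1]+\chi_j(e,e').$$
Here $\alpha_s(p,\sigma')$ is coordinate $j$ of $\mathbf a\bigl(\gamma,(p-(s-1)\sigma')\bmod b,\sigma'\bigr)$ if $1\le\sigma'\le M$, and zero otherwise. We put $\chi_1=[e'=0]$. For $j>1$, $\chi_j$ indicates that exactly one of $e$ and $e'$ is zero.

The matrix is periodic. To prove that it is Monge, it is enough to show that its mixed second differences are non-positive. Increasing $v$ changes $(p,e)$ by $(\Delta p,\Delta e)=(0,1)$ or $(1,-2)$. The factor of $K_1$ has mixed difference
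$$-6\,\Delta p\,\Delta p'-\Delta p'\,\Delta e-\Delta p\,\Delta e'.$$
This is at most $-1$ unless $\Delta p=\Delta p'=0$, while the other terms contribute at most $4$. If $\Delta p=\Delta p'=0$, only $\chi_j$ contributes, and its mixed difference is $0$ or $-2$.

After each block, place a toll of cost $[e=2]$, switched on exactly when $y_j=1$. For each slope $\sigma$, also place a toll of cost $K_1\sigma(6(p\bmod b)+e)$ before the first block, and a toll of the opposite cost after the last block.

Among the slope tolls, switch on only the pair for one slope $\sigma$. Consider a trajectory of winding number $\omega$ that has the value $3p_s+e_s$ after block $s$, and put $\tau_s=p_s-p_{s-1}-\sigma$. The terms containing $K_1$ sum to
$$K_1\sum_{s=1}^{P}\bigl(3\tau_s^2+\tau_s(e_s-e_{s-1})\bigr)+K_1(6\sigma b\omega-3P\sigma^2).\tag{6}$$
The last term is known. Each summand is zero if $\tau_s=0$, and at least $1$ otherwise. All terms without $K_1$ are non-negative.

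Suppose that every $\tau_s$ vanishes, so that $p_s=i+s\sigma$. Every choice of the $e_s$ is then possible, and $\omega=\lfloor(i+P\sigma)/b\rfloor$. Within group $\gamma$, using $e_s=0$ anywhere costs at least $1$, and using it throughout costs exactly $1$. If it is never used, coordinate $j$ costs either $\mathbf a(\gamma,i,\sigma)_j$ or $y_j$, at our choice. The least remaining cost is therefore
$$\sum_{\gamma=1}^M\min\{1,\langle\mathbf a(\gamma,i,\sigma),y\rangle\}.\tag{7}$$

This is at most $M<K_1$. So, for each of the at most two values $\omega=\lfloor(i+P\sigma)/b\rfloor$, an optimal trajectory has all $\tau_s=0$. One query then reveals whether (7) is less than $M$ for some start with that winding number, that is, whether one of the corresponding vectors is orthogonal to $y$.

Setting the tolls for $y$ takes $O(Md)$ swaps, and trying all slopes takes $O(M)$ swaps and queries. With a fixed fleet, trying the slopes in increasing order and then resetting $\omega$ takes $O(M+M^2d/b)$ further swaps. This is $O(Md)$ when $M\le b$. □

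### 5.3. Optimality of the update times

**Theorem 3.** *Assume the Orthogonal Vectors hypothesis. Fix $0<\alpha\le1$ and $\varepsilon>0$, and let $h=\lceil n^\alpha\rceil$. No bounded-error data structure with polynomial preprocessing time achieves any of the following amortised times:*

(i) *$h\,n^{-\varepsilon}k^{O(1)}$ per query in P1;*

(ii) *$O(\min\{h^2,\sqrt{nh}\}\,n^{-\varepsilon})$ per move in P2;*

(iii) *$O(\sqrt{nh}\,n^{-\varepsilon})$ per operation in P3.*

*This holds even if all moves are swaps and the costs are metric.*

**Proof.** Take an instance with $\nu$ vectors in each set. Let $n_0=\lceil\nu^\zeta\rceil$ for a small constant $\zeta>0$, and let $b=\lfloor n_0^\alpha/10\rfloor$. In the three cases choose, respectively,
$$M=1,\qquad M=\min\bigl\{b,\lceil\sqrt{n_0/b}\rceil\bigr\},\qquad M=\lceil\sqrt{n_0/b}\rceil.$$

Divide the first set into batches of $bM^2$ vectors, repeating vectors if needed, and apply Lemma 5 to each batch. If the tour has fewer than $n_0$ customers, pad it with customers of demand $Q$, each with its own vehicle. Then $n_0\le n=O(n_0d)$ and $9b+1\le h=O(bd)$. In case (i), every queried tour is $O(d)$ swaps away from the initial one.

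In each case, the supposed time per operation is at most $bM\,n_0^{-\varepsilon}d^{O(1)}$. Testing one vector of the second set against one batch thus takes time $bM^2n_0^{-\varepsilon}d^{O(1)}$. All tests together take time $\nu^{2-\zeta\varepsilon}d^{O(1)}$.

For small enough $\zeta$, constructing and preprocessing the at most $\nu$ tours takes time $\nu^{3/2}d^{O(1)}$. The operations do not depend on earlier answers, so $O(\log(\nu d))$ independent copies make the total error probability small. This contradicts the hypothesis. □

## 6. Conclusion

In this paper, the split of a circular giant tour into exactly $m$ routes is maintained without reading the whole tour after each move. Up to logarithmic factors, a trial move costs $h$, a performed move with a fixed fleet costs $\min\{h^2,\sqrt{nh}\}$, and an operation with a variable fleet costs $\sqrt{nh}$. Under the Orthogonal Vectors hypothesis, these exponents are optimal whenever $h$ is a fixed positive power of $n$. In particular, a shaking step of $k$ swaps in the VNS of [1] can be evaluated exactly in time $\tilde O(kh)$ once the incumbent tour has been preprocessed.

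The constants and logarithmic factors have not been optimised, and no computational experiments were conducted. The lower bounds use unequal demands and a prescribed number of vehicles. The corresponding questions for unit demands, unlimited fleets and time windows are not settled here.
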